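# Convex Economic Model Predictive Control with a Sharp Policy-Improvement Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy-guided model predictive control can be made to cost no more than a given policy, but this guarantee does not say whether anything is gained. We ask what fraction of the policy's regret, its excess cost over the hindsight optimum, can always be removed with an exact $N$-step forecast. We consider time-varying problems with a convex Hamiltonian, which include constrained linear systems with convex costs. For these we construct a receding horizon controller that removes at least a fraction $\alpha_N\in[0,1]$ of the regret of every feasible policy. The number $\alpha_N$ is a ratio of the short-run to the long-run response of the state to a price. The controller needs neither this number nor the value function of the policy. No controller can guarantee a larger fraction, uniformly over policies, final times and final costs, on any instance in three families: linear quadratic problems, problems that are linear and unconstrained in the state, and, for $N=2$, separable problems with state and input constraints. For energy storage with capacity limits and quadratic losses, we obtain explicit fractions. With linear costs and hard power limits, the best fraction can be zero.

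## I. Introduction

Model predictive control (MPC) chooses each input by optimizing over a finite forecast [1]. In economic MPC the objective is an operating cost, and closed-loop guarantees usually compare this cost with that of a reference. The reference may be a steady state or periodic orbit [2], or a time-varying trajectory [3]. Without a reference, near-optimality follows from turnpike properties if the horizon is long enough [4].

Msaad and McAllister [5], [6] take an existing policy as the reference. Their policy-guided MPC (PG-MPC) centers its terminal ingredients on a rollout of that policy and, with suitable parameters, never costs more than the policy. In their energy management example, the policy is 39.6% above the hindsight optimum and PG-MPC is 5.4% above it. Their performance bounds, however, are also satisfied by a controller that simply copies the policy. Classical multi-step policy improvement does contract the optimality gap [7], but it uses the policy's value function, which depends on prices and demands beyond the forecast.

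The closest quantitative results are those of Li, Qu and Li [8] and Li, Chen and Li [9], who refine an arbitrary online policy by gradient steps within the forecast window. For unconstrained linear time-invariant systems with smooth, strongly convex costs, [9, Thm. 1] multiplies the policy's regret by at most $\zeta^2(1-\zeta^{-1/2})^{2K}$. Here $\zeta$ is a known condition number, $K=\lfloor (N-1)/p\rfloor$, and $p$ is the controllability index. This factor can exceed one for short horizons, and the accompanying lower bound concerns absolute regret on a specially constructed problem. Other bounds for predictive control are also absolute [10], [11]. Regret-optimal and competitive designs measure performance against the disturbance energy or the optimal cost [12]–[14].

This paper studies the largest $\alpha$ for which a controller $\kappa$ with horizon $N$ can guarantee
$$
J_\kappa-J^*\le(1-\alpha)(J_\pi-J^*)\tag{1}
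$$
for every feasible policy $\pi$, where $J^*$ is the optimal cost in hindsight. The guarantee of PG-MPC is the case $\alpha=0$. It can be obtained by keeping the end point of the policy's rollout reachable. To obtain more, we keep a whole set reachable: the set of all outcomes achievable in hindsight, shrunk toward the policy's outcome by the factor $\alpha$.

Several ingredients have precedents. Securing a ratio against an abrupt end of the problem is the idea behind threat-based trading [17]. The conjugate of the hindsight cost is used in convex body chasing [18]. For quadratic costs, our induction corresponds to the use of Parrott's lemma [15] to prove Arveson's distance formula [16], and the minimax step below is a nonquadratic counterpart of that argument. Comparing short-run and long-run price responses goes back to Samuelson [19].

The paper makes three contributions, all for exact forecasts and under the convexity condition in Assumption 1. First, we give a controller that achieves (1) with an explicit response ratio $\alpha_N$, without being told its value. Second, we prove a converse, which shows that this one controller is optimal on each instance of the three families named in the abstract. For other instances we obtain upper and lower bounds that need not agree. Third, we evaluate the bounds for linear quadratic control and for energy storage, where the guaranteed fraction can exceed that of PG-MPC by an arbitrarily large factor.

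## II. Policy-Guided MPC with Guaranteed Improvement

### A. Problem formulation

Let the initial state $x_0$ be fixed, and let
$$
x_{t+1}=f_t(x_t,u_t),\qquad f_t:\mathbb R^n\times\mathbb R^m\to\mathbb R^n. \tag{2}
$$
The stage costs $\ell_t(x,u)$ take values in $\mathbb R\cup\{\infty\}$. Their time dependence accounts for prices and discounting, and the value $\infty$ encodes constraints. A trajectory is *feasible* if its stage costs are finite. We suppose that feasible trajectories of every length start from $x_0$.

Operation ends at a time $T$ with a final cost $V$, which stands for everything that happens afterward. The total cost is
$$
J=\sum_{t=0}^{T-1}\ell_t(x_t,u_t)+V(x_T),
$$
and $J^*$ denotes its minimum. For $t\le s$, we define the cost-to-go and the profit at a terminal price $\lambda$ by optimizing over trajectories of (2):
$$
\begin{aligned}
(\mathcal B_t^sV)(x)&:=\inf\Big\{\textstyle\sum_{k=t}^{s-1}\ell_k(x_k,u_k)+V(x_s)\ \Big|\ x_t=x\Big\},\\
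P_t^s(x,\lambda)&:=\sup\Big\{\lambda^\top x_s-\textstyle\sum_{k=t}^{s-1}\ell_k(x_k,u_k)\ \Big|\ x_t=x\Big\}.
\end{aligned}\tag{3}
$$
We abbreviate $P_0^s(x_0,\lambda)$ to $P_0^s(\lambda)$.

Prior knowledge of the marginal value of the state is described by nonempty convex sets $\Lambda_t\subseteq\mathbb R^n$. Let $\mathcal V_t$ consist of the suprema of nonempty families of functions $x\mapsto b-\lambda^\top x$ with $\lambda\in\Lambda_t$ and $b\in\mathbb R$. The final cost may be any $V\in\mathcal V_T$. With $\Lambda_T=\mathbb R^n$, every closed proper convex final cost is allowed. With a ball of radius $L$, every convex $L$-Lipschitz final cost is allowed.

**Assumption 1 (Convex Hamiltonian).** For each $t\ge0$ and $\lambda\in\Lambda_{t+1}$, the function $H_t(x,u,\lambda):=\ell_t(x,u)-\lambda^\top f_t(x,u)$ has the following properties.

- For each $x$, it is convex in $u$ and has compact sublevel sets in $u$.
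- The function $x\mapsto\min_uH_t(x,u,\lambda)$ belongs to $\mathcal V_t$.

Suppose that $f_t$ is affine and $\ell_t$ is closed and convex. Then Assumption 1 holds with $\Lambda_t=\mathbb R^n$ if the inputs lie in a compact set, or if $\ell_t$ grows superlinearly in $u$, uniformly for bounded $x$. No prior knowledge is needed in this case.

Some nonlinear systems are also covered. With a compact input set, the assumption holds for $\Lambda_t=\mathbb R^n_{\ge0}$ if the components of $f_t$ are concave and nondecreasing in $x$, and $\ell_t$ is closed, convex and nonincreasing in $x$.

We call $x_0$ together with $(f_t,\ell_t,\Lambda_t)_{t\ge0}$ an *instance*. At time $t$, a controller with horizon $N\ge2$ knows the price sets and the stages $(f_k,\ell_k)$ with $k\le t+N-1$. It learns $T$ and $V$ once $t+N-1\ge T$.

### B. Available policy

Let $(\hat x_t,\hat u_t)$ be the rollout of the policy $\pi$ from $\hat x_0=x_0$. Write $J_\pi$ for its total cost and $\hat C_s:=\sum_{k<s}\ell_k(\hat x_k,\hat u_k)$ for its accumulated cost.

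**Assumption 2 (Feasible policy).** The rollout is feasible, $V(\hat x_T)<\infty$, and $\hat u_k$ is available to the controller as soon as stage $k$ is.

The last condition is met by simulating any policy that uses only past and current data. The policy may be discontinuous or have memory, and we assume no regularity of its value function.

### C. Receding horizon controller

Let $C_t:=\sum_{k<t}\ell_k(x_k,u_k)$ be the closed-loop cost paid so far. At a time $t\le T-N$, set $s=t+N$ and define
$$
\begin{aligned}
R^\pi_t(\lambda)&:=\hat C_s-\lambda^\top\hat x_s+P_0^s(\lambda),\\
R^\kappa_t(u,\lambda)&:=C_t+\ell_t(x_t,u)-P_{t+1}^s(f_t(x_t,u),\lambda)+P_0^s(\lambda).
\end{aligned}
$$
If the state were sold at time $s$ for the price $\lambda$, then $R^\pi_t(\lambda)\ge0$ would be the regret of the policy. Likewise, $R^\kappa_t(u,\lambda)$ would be the regret that the controller can no longer avoid after applying $u$.

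The controller solves
$$
\max_{u\in\mathbb R^m,\ \alpha\in[0,1]}\ \alpha\qquad\text{s.t.}\qquad R^\kappa_t(u,\lambda)\le(1-\alpha)R^\pi_t(\lambda)\quad\forall\lambda\in\Lambda_s\tag{4}
$$
and applies a maximizing $u$. Once $V$ is revealed, it completes the run optimally. We denote its total cost by $J_\kappa$.

For $\Lambda_s=\mathbb R^n$, the constraint in (4) is a terminal condition centered at $x_f:=\hat x_s$. Take any feasible trajectory from $x_0$ that reaches a state $y$ at time $s$ with cost $C$. After applying $u$, the controller must still be able to reach
$$
x_f+\alpha(y-x_f)\quad\text{with accumulated cost at most}\quad \hat C_s+\alpha(C-\hat C_s).
$$
The equivalence follows from (5) below, applied to the indicator function of the target state.

Problem (4) is a convex semi-infinite program. Like PG-MPC, it needs one new policy evaluation per step. It also uses the function $P_0^s$, which is quadratic for linear quadratic problems but in general becomes more complex as $s$ grows. We make no claim about computational cost.

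## III. Closed-loop guarantees

The analysis uses a form of Fan's minimax theorem [20], whose short proof we include.

**Lemma 1.** Let $Z$ be a nonempty convex set and $g:\mathbb R^m\times Z\to\mathbb R\cup\{\infty\}$. Suppose that each $g(\cdot,z)$ is convex, has compact sublevel sets, and is finite exactly on a set $U$ that does not depend on $z$. If $g(u,\cdot)$ is concave for each $u\in U$, then
$$
\min_u\sup_z g(u,z)=\sup_z\min_u g(u,z).
$$

*Proof.* The left side is at least the right side, which we call $c$ and may assume finite. We need a common point of the compact sets $\{u\mid g(u,z)\le c\}$, so it suffices to treat finitely many points $z_1,\dots,z_k$.

The function $\max_i g(\cdot,z_i)$ attains a finite minimum $c'$. The convex set of all $w\in\mathbb R^k$ that dominate $(g(u,z_i))_{i}$ for some $u\in U$ is disjoint from $\{w\mid w_i<c'\ \forall i\}$. Separation gives weights $\mu_i\ge0$ with sum one such that $\sum_i\mu_ig(u,z_i)\ge c'$ on $U$. By concavity, $g(u,\sum_i\mu_iz_i)\ge c'$ on $U$. Hence $c'\le c$. ∎

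For $V\in\mathcal V_s$, let $\mathcal A(V)$ be the set of pairs $(\lambda,b)\in\Lambda_s\times\mathbb R$ with $b-\lambda^\top y\le V(y)$ for all $y$. This set is nonempty and convex, and $V$ is the supremum of the corresponding affine functions.

**Lemma 2 (Duality).** Let Assumption 1 hold, $t\le s$ and $V\in\mathcal V_s$. Then $\mathcal B_t^sV\in\mathcal V_t$, the infimum in (3) is attained, and
$$
(\mathcal B_t^sV)(x)=\sup_{(\lambda,b)\in\mathcal A(V)}\big[b-P_t^s(x,\lambda)\big].\tag{5}
$$
Moreover, for $W\in\mathcal V_{t+1}$, the function $u\mapsto\ell_t(x,u)+W(f_t(x,u))$ is convex with compact sublevel sets.

*Proof.* The last function is the supremum of $H_t(x,u,\lambda)+b$ over $\mathcal A(W)$, which proves the last claim. Lemma 1 then gives
$$
(\mathcal B_t^{t+1}W)(x)=\sup_{(\lambda,b)\in\mathcal A(W)}\big[b+\min_uH_t(x,u,\lambda)\big].
$$
This function belongs to $\mathcal V_t$, because $\mathcal V_t$ is closed under suprema and addition of constants. Iterating proves membership and attainment.

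In particular, $-P_t^s(\cdot,\lambda)\in\mathcal V_t$ for $\lambda\in\Lambda_s$. Thus $P_t^s(x,\cdot)$ is finite on $\Lambda_s$ if $x$ has a feasible continuation to time $s$, and equals $-\infty$ otherwise. It is convex as a supremum of affine functions.

Equation (5) holds for $t=s$. If it holds for $t+1$, then
$$
(\mathcal B_t^sV)(x)=\min_u\sup_{(\lambda,b)\in\mathcal A(V)}\big[\ell_t(x,u)-P_{t+1}^s(f_t(x,u),\lambda)+b\big].
$$
The properties just shown allow us to apply Lemma 1, which gives (5) for $t$. ∎

We can now define the quantity that governs improvement. Given a function $F$ on $\Lambda_s$, prices $\lambda_1,\lambda_2\in\Lambda_s$ and $\mu\in[0,1]$, write
$$
\Delta F:=\mu F(\lambda_1)+(1-\mu)F(\lambda_2)-F(\mu\lambda_1+(1-\mu)\lambda_2).
$$

**Definition 1 (Response ratios).** For $t\ge1$ and $s=t+N-1$, let $\mathbb X_t$ be the set of states at time $t$ of feasible trajectories from $x_0$ to time $s$. The response ratio $\alpha_N$ is the largest $\alpha\in[0,1]$ such that
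$$
\inf_{x\in\mathbb X_t}\Delta P_t^s(x,\cdot)\ \ge\ \alpha\,\Delta P_0^s\tag{6}
$$
for all $t\ge1$ and all $\lambda_1,\lambda_2,\mu$. The upper ratio $\bar\alpha_N$ is defined in the same way with $\sup$ in place of $\inf$.

Condition (6) says that $P_t^s(x,\cdot)-\alpha P_0^s$ is convex. In smooth problems, the gradient of the profit with respect to $\lambda$ is the optimal terminal state, so the Hessian is the response of that state to the price. Thus (6) compares the response when $N-1$ inputs are free with the response when all inputs since time zero are free.

### A. Recursive feasibility

For $t\le s$ and $\alpha\in[0,1]$, let $I(t,s,\alpha)$ denote the statement that
$$
C_t-P_t^s(x_t,\lambda)\le(1-\alpha)\big(\hat C_s-\lambda^\top\hat x_s\big)-\alpha P_0^s(\lambda)\qquad\forall\lambda\in\Lambda_s.\tag{7}
$$
The constraint in (4) is $I(t+1,t+N,\alpha)$. The next lemma shows that protection against linear prices gives protection against every admissible future.

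**Lemma 3.** Let Assumptions 1 and 2 and $I(t,s,\alpha)$ hold, with $s\le T$. Then every $W\in\mathcal V_s$ with $W(\hat x_s)<\infty$ satisfies
$$
C_t+(\mathcal B_t^sW)(x_t)\le(1-\alpha)\big(\hat C_s+W(\hat x_s)\big)+\alpha(\mathcal B_0^sW)(x_0).\tag{8}
$$
If $s<T$, then $I(t,s+1,\alpha)$ holds as well.

*Proof.* Take $(\lambda,b)\in\mathcal A(W)$ and add $b$ to both sides of (7). On the right, use $b-\lambda^\top\hat x_s\le W(\hat x_s)$ and $b-P_0^s(\lambda)\le(\mathcal B_0^sW)(x_0)$. Taking the supremum on the left and using (5) gives (8).

For the second claim, take $\lambda\in\Lambda_{s+1}$ and $W=-P_s^{s+1}(\cdot,\lambda)\in\mathcal V_s$. Then $\mathcal B_k^sW=-P_k^{s+1}(\cdot,\lambda)$ for $k\le s$. Since $\hat u_s$ is feasible,
$$
\hat C_s+W(\hat x_s)\le\hat C_{s+1}-\lambda^\top\hat x_{s+1}.
$$
Substituting into (8) gives $I(t,s+1,\alpha)$. ∎

Statement (7) allows a different plan for each price, but the controller must commit to one input. The response ratio makes this possible.

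**Lemma 4 (Recursive feasibility).** Under Assumptions 1 and 2, problem (4) has a solution with $\alpha\ge\alpha_N$ at every time $t\le T-N$.

*Proof.* We show by induction that $I(t,t+N,\alpha_N)$ holds at each such time. For $t=0$, this follows from $R_0^\pi\ge0$.

Suppose it holds at time $t$, and let $s=t+N$. Define $g(u,\lambda):=R_t^\kappa(u,\lambda)-(1-\alpha_N)R_t^\pi(\lambda)$, that is,
$$
\begin{aligned}
g(u,\lambda)={}&C_t+\ell_t(x_t,u)-(1-\alpha_N)\big(\hat C_s-\lambda^\top\hat x_s\big)\\
&-\big[P_{t+1}^s(f_t(x_t,u),\lambda)-\alpha_NP_0^s(\lambda)\big].
\end{aligned}
$$
By Lemma 2, $g(\cdot,\lambda)$ is convex with compact sublevel sets. It is finite exactly when $u$ is feasible and has a feasible continuation to time $s$. For such $u$ we have $f_t(x_t,u)\in\mathbb X_{t+1}$, so the bracket is convex in $\lambda$ by Definition 1. Hence $g(u,\cdot)$ is concave.

The induction hypothesis states that $\min_ug(u,\lambda)\le0$ for each $\lambda\in\Lambda_s$. By Lemma 1, a single input $u$ satisfies $g(u,\lambda)\le0$ for all $\lambda\in\Lambda_s$. Thus $(u,\alpha_N)$ is feasible for (4). The feasible set of (4) is an intersection of compact sets, so a maximizer exists, and it has $\alpha\ge\alpha_N$.

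Because $R_t^\pi\ge0$, the applied input also satisfies the constraint with $\alpha_N$. This is $I(t+1,s,\alpha_N)$. If $s<T$, Lemma 3 gives $I(t+1,s+1,\alpha_N)$, which completes the induction. ∎

### B. Nominal performance bounds

**Theorem 1 (Guaranteed improvement).** Let the instance satisfy Assumption 1. For every $T$, every $V\in\mathcal V_T$ and every policy satisfying Assumption 2, the controller of Section II-C is well defined, satisfies the constraints, and achieves
$$
J_\kappa-J^*\le(1-\alpha_N)(J_\pi-J^*).\tag{9}
$$

*Proof.* The optimum $J^*$ is finite by Lemma 2 and Assumption 2. If $T<N$, the whole problem is known at time zero and $J_\kappa=J^*$. Otherwise, Lemma 4 at time $T-N$ gives $I(T-N+1,T,\alpha_N)$. Apply (8) with $W=V$. The left side is $J_\kappa$, because the run is completed optimally from time $T-N+1$. The right side is $(1-\alpha_N)J_\pi+\alpha_NJ^*$. ∎

Since (9) holds for each realization of the data, it also applies to random data. Consider a finite scenario tree in which every scenario satisfies the assumptions with $\alpha_N\ge\alpha$, and let $\pi$ be the optimal stochastic policy without a forecast. The controller then recovers at least the fraction $\alpha$ of the expected value of perfect information. It uses the probabilities only through $\pi$.

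The bound has a counterpart for operation that never ends.

**Corollary 1 (Transient and asymptotic bounds).** Let Assumption 1 hold with $\ell_t\ge0$ and $0\in\Lambda_t$ for all $t$. Let $T=\infty$, and let the policy satisfy Assumption 2 apart from the condition on $V$. If $C_s'$ is the accumulated cost of any feasible trajectory from $x_0$, then
$$
C_{t+1}\le(1-\alpha_N)\hat C_{t+N}+\alpha_NC'_{t+N}\qquad\forall t\ge0.
$$
The same inequality therefore holds between the infinite-horizon total costs, and between the upper limits of the average costs.

*Proof.* Lemmas 3 and 4 do not use $V$. Set $\lambda=0$ in $I(t+1,t+N,\alpha_N)$, and use $P_{t+1}^{t+N}(\cdot,0)\le0$ and $-P_0^{t+N}(0)\le C'_{t+N}$. ∎

The controller can also serve as the policy for another copy of itself, much as gradient steps are staggered in [8], [9].

**Corollary 2 (Controllers in series).** Under Assumptions 1 and 2, $k$ copies in series form a controller with horizon $k(N-1)+1$ and regret at most $(1-\alpha_N)^k(J_\pi-J^*)$.

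*Proof.* To produce its input for time $t$, each copy needs the data and the preceding copy's inputs up to time $t+N-1$. The lookaheads therefore add. Each output is a feasible trajectory with finite total cost, so Theorem 1 applies to each copy in turn. ∎

### C. Optimality of the bound

For the converse we allow more powerful controllers. They may be randomized, and they may know the instance, the final time and the whole policy rollout in advance. Only $V$ is withheld, until time $T-N+1$. Let $\alpha_N^*$ be the supremum of all $\alpha\in[0,1]$ for which such a controller satisfies (1) in expectation for every $T$, every $V\in\mathcal V_T$ and every policy satisfying Assumption 2.

**Theorem 2 (Converse).** Every instance satisfying Assumption 1 has
$$
\alpha_N\le\alpha_N^*\le\bar\alpha_N.
$$

*Proof.* The first inequality is Theorem 1. For the second, suppose that a controller guarantees the fraction $\alpha$. Fix $t\ge1$, $T=t+N-1$, $\lambda_1,\lambda_2\in\Lambda_T$ and $\mu\in[0,1]$, and set $\lambda=\mu\lambda_1+(1-\mu)\lambda_2$. Let the policy apply a fixed input sequence that attains $P_0^T(\lambda)$.

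Run the controller twice with the same random seed, using the final costs $-\lambda_1^\top x$ and $-\lambda_2^\top x$. Let $J^1$ and $J^2$ be its costs. The policy's cost is affine in the price and equals $-P_0^T(\lambda)$ at $\lambda$. Averaging the two guarantees therefore gives
$$
\mathbb E\big[\mu J^1+(1-\mu)J^2\big]\le-P_0^T(\lambda)-\alpha\,\Delta P_0^T.
$$

The final cost is first seen at time $t$, so both runs have the same $x_t$ and $C_t$. Their expected costs are finite, so $x_t\in\mathbb X_t$ almost surely. Since $J^i\ge C_t-P_t^T(x_t,\lambda_i)$,
$$
\begin{aligned}
\mu J^1+(1-\mu)J^2&\ge C_t-P_t^T(x_t,\lambda)-\Delta P_t^T(x_t,\cdot)\\
&\ge-P_0^T(\lambda)-\Delta P_t^T(x_t,\cdot).
\end{aligned}
$$
Combining the two bounds yields $\sup_{x\in\mathbb X_t}\Delta P_t^T(x,\cdot)\ge\alpha\,\Delta P_0^T$. Hence $\alpha\le\bar\alpha_N$. ∎

The two ratios agree whenever the price response within the window does not depend on the state at its start.

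**Theorem 3 (Instance optimality).** Let Assumption 1 hold, and suppose that one of the following descriptions applies for all $t$.

- (a) $f_t$ is affine, and $\ell_t$ is a convex quadratic function that is strictly convex in $u$.
- (b) $f_t(x,u)=A_tx+g_t(u)$ and $\ell_t(x,u)=b_t^\top x+c_t(u)$, where $c_t$ may include input constraints.
- (c) $N=2$, $f_t(x,u)=a_t(x)+g_t(u)$ and $\ell_t(x,u)=h_t(x)+c_t(u)$, where $h_t$ and $c_t$ may include constraints.

Then $\alpha_N^*=\alpha_N$, so the controller of Section II-C guarantees the largest possible fraction on that instance.

*Proof.* In case (a), the accumulated cost is a strictly convex quadratic function of the input sequence. Hence $P_t^s$ is jointly quadratic in $(x,\lambda)$. In cases (b) and (c), $P_t^{t+N-1}(x,\lambda)$ is the sum of a term that is affine in $\lambda$ and a term that is independent of $x$. In all three cases $\Delta P_t^{t+N-1}(x,\cdot)$ does not depend on $x\in\mathbb X_t$. Thus $\bar\alpha_N=\alpha_N$, and Theorem 2 applies. ∎

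For time-invariant weights, the optimal fraction has a closed form. Consider
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad \ell_t(x,u)=\tfrac12x^\top Qx+\tfrac12u^\top Ru+b_t^\top x+p_t^\top u
$$
with arbitrary $w_t,b_t,p_t$. Let $Q\succeq0$, $R\succ0$, $(A,B)$ be controllable and $(A,Q)$ be detectable. Let $S$ be the stabilizing solution of the Riccati equation, and set
$$
\Sigma=R+B^\top SB,\qquad K=-\Sigma^{-1}B^\top SA,\qquad A_c=A+BK.
$$
The controllability Gramians of the optimal closed loop are
$$
G_j=\sum_{i=0}^{j-1}A_c^iB\Sigma^{-1}B^\top(A_c^i)^\top .
$$

**Corollary 3 (Linear quadratic problems).** Let the final costs range over $\frac12x^\top Sx$ plus an arbitrary closed proper convex function. Then the optimal fraction is
$$
\alpha_N^*=\operatorname{eig}_{\min}\big(G_\infty^{-1}G_{N-1}\big).
$$
It is attained by applying (4) to the rotated costs $\ell_t+\frac12x_{t+1}^\top Sx_{t+1}-\frac12x_t^\top Sx_t$ with $\Lambda_t=\mathbb R^n$.

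*Proof.* Rotate the stage costs and subtract $\frac12x^\top Sx$ from the final cost. This changes every total cost by the same constant. In terms of $v=u-Kx$, the dynamics are $x_{t+1}=A_cx_t+Bv_t+w_t$, and the rotated cost is $\frac12v^\top\Sigma v$ plus an affine function. Theorem 3(a) applies, and the Hessian of $P_t^{t+j}$ in $\lambda$ is $G_j$. Since $G_j$ increases to $G_\infty\succ0$, condition (6) reads $G_{N-1}\succeq\alpha G_\infty$. ∎

This limit is not an effect of the final time. Take $w_t=0$, $p_t=0$, $V=\frac12x^\top Sx$ and $b_t=-\epsilon_t\xi$, with independent fair signs $\epsilon_t$ and a fixed vector $\xi$. The regret of any input sequence is $\frac12\sum_t(v_t-v_t^*)^\top\Sigma(v_t-v_t^*)$, where
$$
v_t^*=\Sigma^{-1}B^\top\sum_{j=0}^{T-t-2}(A_c^j)^\top\xi\,\epsilon_{t+1+j}.
$$
As $T\to\infty$, the policy $u=Kx$ has expected regret $\frac12\xi^\top G_\infty\xi$ per step. A controller with horizon $N$ does not know the terms with $j\ge N-1$, so it incurs at least $\frac12\xi^\top(G_\infty-G_{N-1})\xi$ per step. The worst choice of $\xi$ gives the same fraction as Corollary 3.

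The quadratic case also bounds nonquadratic ones.

**Corollary 4 (Nonquadratic costs).** Let $f_t$ be affine, and let Assumption 1 hold with $\Lambda_t=\mathbb R^n$. Let $q_t$ be quadratic costs as in Theorem 3(a), with profit functions $\tilde P$ and response ratio $\tilde\alpha_N$. If every $\ell_t-q_t$ is closed and convex, then wherever $P_t^s(x,\cdot)$ is finite,
$$
\Delta P_t^s(x,\cdot)\le\Delta\tilde P_t^s(x,\cdot).\tag{10}
$$
If, in addition, every $\beta q_t-\ell_t$ is finite and convex for some $\beta\ge1$, then
$$
\tilde\alpha_N/\beta\le\alpha_N\le\alpha_N^*\le\beta\tilde\alpha_N.
$$

*Proof.* Fix $x$, and let $F$ and $\tilde F$ be the two accumulated costs as functions of the input sequence $\mathbf u$. Writing $x_s=M\mathbf u+c$, we have $P_t^s(x,\lambda)=\lambda^\top c+F^*(M^\top\lambda)$, where $F^*$ is the convex conjugate.

We use the duality between strong convexity and smoothness [21, Thm. 18.15]. For closed proper convex $F$ and strictly convex quadratic $\tilde F$, convexity of $F-\tilde F$ implies convexity of $\tilde F^*-F^*$. Likewise, convexity of $\beta\tilde F-F$ implies convexity of $F^*-(\beta\tilde F)^*$. The first implication gives (10), and the second gives $\Delta P\ge\Delta\tilde P/\beta$. Substitute these bounds in Definition 1 and apply Theorem 2. ∎

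## IV. Energy Storage Example

We consider $n$ batteries with stored energy $x$, net grid purchases $u$, arbitrary demands $d_t$ and arbitrary prices $p_t$:
$$
x_{t+1}=ax_t+u_t-d_t,\qquad \ell_t(x,u)=\gamma^t\Big(p_t^\top u+\tfrac12u^\top Ru+h_t(x)\Big).
$$
Here $a\in(0,1]$ models self-discharge, $\gamma\in(0,1]$ is a discount factor, and $R\succ0$ models losses. The closed proper convex functions $h_t$, with $h_0(x_0)<\infty$, contain capacity limits and may couple the batteries. Assumption 1 holds with $\Lambda_t=\mathbb R^n$.

*Self-discharge or discounting.* Take $q_t=\frac12\gamma^tu^\top Ru$. The Hessian of $\tilde P_t^s$ in $\lambda$ is
$$
\gamma^{1-s}R^{-1}\sum_{j=0}^{s-t-1}(\gamma a^2)^j.
$$
The function $h_t$ does not affect $\Delta P_t^{t+1}$, and (10) bounds $\Delta P_0^{t+1}$. Hence $\alpha_2\ge1-\gamma a^2$. By Corollary 2, $N-1$ controllers with horizon two in series achieve
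$$
J_\kappa-J^*\le(\gamma a^2)^{N-1}(J_\pi-J^*)
$$
for every feasible policy and all capacity limits. When the $h_t$ are affine, Theorem 3 and the Hessian above show that no controller guarantees a smaller factor. For $a=1$, the regret thus contracts by the discount factor with each additional forecast step, as in classical policy improvement, although no value function is evaluated.

*Capacity limits alone.* Now let $n=1$ and $a=\gamma=1$, and let $h_t$ be the indicator function of $[0,E]$. For $s\ge1$ and $\lambda\in\mathbb R$, consider the unique schedule that attains $P_0^s(\lambda)$. Let $j(s,\lambda)$ be the last time in $\{1,\dots,s-1\}$ at which the battery is full or empty, or zero if there is none. Then
$$
D:=\sup_{s,\lambda}\big(s-j(s,\lambda)\big)
$$
is the longest final stretch that an optimal schedule spends away from its limits. If $N\le D<\infty$, we claim that
$$
1-\Big(1-\frac1D\Big)^{N-1}\ \le\ \alpha_N^*\ \le\ \frac{N-1}{D},\tag{11}
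$$
and that the series controller guarantees the lower value. This value is at least $1-1/e$ times the upper one.

To prove (11), note that the schedule solves a strictly convex quadratic program. It is therefore continuous and piecewise affine in $\lambda$, and its terminal state is the derivative of $P_0^s$. Away from finitely many prices, the active constraints are locally constant. There $x_j$ is constant and $u_k=(\lambda-p_k)/R$ for $j\le k<s$, so
$$
(P_0^s)''=(s-j)/R\le D/R.
$$
The second derivative of $P_t^{t+1}(x,\cdot)$ is $1/R$. Hence $\alpha_2\ge1/D$, and Corollary 2 gives the lower bound.

For the upper bound, choose $(s,\lambda)$ with $s-j=D$, so that $s\ge N$. Inactive constraints remain inactive at nearby prices, and thus $(P_0^s)''=D/R$ on an interval. By (10), the curvature of $P_{s-N+1}^s(x,\cdot)$ is at most $(N-1)/R$ for every feasible $x$. Hence $\bar\alpha_N\le(N-1)/D$, and Theorem 2 completes the proof.

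*Comparison with PG-MPC.* Let $n=1$, $R=\gamma=1$ and $a<1$, and set $x_0$, $h_t$, $p_t$, $d_t$ and $V$ to zero. Then $J^*=0$. Let the policy be $\hat u_t=1$. With a terminal equality constraint, PG-MPC [5] applies
$$
u_t=\frac{a^{N-1}(\hat x_{t+N}-a^Nx_t)}{G_N},\qquad G_N=\sum_{j=0}^{N-1}a^{2j}.
$$
Its closed-loop pole is $aG_{N-1}/G_N\in(0,1)$, and $\hat x_t\to1/(1-a)$. Solving for the steady state gives $u_t\to r:=(a^{N-1}+a^N)/(1+a^{2N-1})$. As $T\to\infty$, PG-MPC therefore removes the fraction
$$
1-r^2=\frac{(1-a^{2N-2})(1-a^{2N})}{(1+a^{2N-1})^2}
$$
of the policy's regret. The same holds for any positive terminal radius and weight once the policy's input is scaled down enough, because the norm penalty is then exact.

For fixed $N$ and $a\to1$, this fraction is asymptotic to $N(N-1)(1-a)^2$. The proposed controller guarantees $1-a^{2N-2}$, which is asymptotic to $2(N-1)(1-a)$. For $a=0.999$ and $N=48$, the two fractions are 0.23% and 9.0%.

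*Hard power limits.* Let $n=1$, $\gamma=1$, $h_t=0$ and $d_t=0$, impose $|u|\le\bar u$, and take $\Lambda_t=[-L,L]$. Theorem 3(b) applies. The curvature of $P_t^s$ is $R^{-1}\sum_k a^{2(s-1-k)}$, summed over the steps $k\in\{t,\dots,s-1\}$ at which the optimal input is unsaturated. Only those steps contribute to the response ratio.

If the quadratic losses are removed and $a=1$, then
$$
P_t^s(x,\lambda)=\lambda x+\bar u\sum_{k=t}^{s-1}|\lambda-p_k|.
$$
Suppose that some price in $(-L,L)$ occurs and is then absent from a later window of $N-1$ steps. The function $P_0^s$ has a kink that the window's profit lacks, so $\alpha_N^*=0$. In this case, being no worse than the policy is already the strongest guarantee of the form (1). The example in [5] also has linear costs and power limits, and our bounds do not account for the particular gain observed there.

## V. Conclusion

For problems with a convex Hamiltonian and exact finite forecasts, one receding horizon controller removes at least the fraction $\alpha_N$ of the regret of every feasible policy. This fraction is a ratio of short-run to long-run price response, and it is the best possible on each instance covered by Theorem 3. Outside those families, the exact value between $\alpha_N$ and $\bar\alpha_N$ remains open. Forecast errors, and implementations with fixed memory for nonquadratic costs, are also left for future study.
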